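\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Eh}{\widehat{E}}

\title{Pessimistic Pairwise Stability with Arbitrary Externalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a matching game with externalities, the utility of an agent depends on the entire matching.
In one-to-one games with $n$ pessimistic agents on each side, there is always a perfect matching
from which no pair strictly gains by matching with each other. Br\^{a}nzei \emph{et al.} showed how to
compute one in polynomial time when externalities are additive. In this paper we determine how far
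their result extends. With no assumption on the utilities, such a matching can be found
deterministically with $O(n^4)$ utility queries. Our main result is that this is optimal up to a
logarithmic factor: every randomized algorithm needs $\Omega(n^4/\log n)$ queries, even if one side
has no externalities and a common known ranking. Additive games need only $O(n^3)$ queries.
In contrast, checking whether a given matching is stable takes $\Omega((n-1)!)$ queries in general,
and is NP-complete as soon as utilities may depend on pairs of matches.
\end{abstract}

\section{Introduction}

In many two-sided markets, the participants care about matches in which they take no part.
The profit of a firm, for example, depends on whom its rivals hire. With such externalities, a pair
that considers leaving a matching must predict what the other agents will do next. A
\emph{pessimistic} pair deviates only if both members gain however the others rearrange themselves.
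Sasaki and Toda~\cite{ST96} proved that under this attitude every marriage market has a pairwise
stable matching. In their proof, each agent values a partner by the worst matching in which the two
are together, and the Gale--Shapley algorithm~\cite{GS62} is applied to these values.

With $n$ agents on each side, every one of these values is a minimum over $(n-1)!$ matchings.
Br\^{a}nzei, Michalak, Rahwan, Larson, and Jennings~\cite{BMRLJ12} proposed additive externalities
as a way to avoid the exponential space and reasoning that general preferences appear to demand.
In their model each minimum is an assignment problem, so a stable matching can be computed in
polynomial time~\cite[Theorem 18]{BMRLJ12}. This method goes little further. The minima are NP-hard
once utilities depend on pairs of matches, and they take exponentially many queries when utilities
are given by a black box. We ask how much of this difficulty is inherent in finding a stable matching.

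We work in the model in which an algorithm may ask for the utility of any agent in any perfect
matching. Our results for pessimistic pairwise stability are the following.
First, additivity is not needed for a polynomial algorithm. For arbitrary utilities, a stable matching
can be found by examining $O(n^3)$ matchings, with $O(n^4)$ queries in total
(Theorem~\ref{thm:upper}). The algorithm does not compute the worst-case values.
Second, and this is the main result, neither exponent can be lowered. Every randomized algorithm
must examine $\Omega(n^3/\log n)$ matchings and make $\Omega(n^4/\log n)$ queries
(Theorem~\ref{thm:lower}). Since $O(n^3)$ queries suffice for additive games, additivity does reduce
the number of queries, but only by a polynomial factor.
Third, the tractability of the membership problem does not extend. Checking a given matching takes
$\Omega((n-1)!)$ queries (Theorem~\ref{thm:check}), and is NP-complete for quadratic utilities
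(Theorem~\ref{thm:quadratic}).

To the best of our knowledge, the best bounds previously available for arbitrary externalities were
the factorial upper bound implicit in~\cite{ST96} and the roughly quadratic lower bounds
that hold without externalities~\cite{NH90,GNOR19}. Our bounds leave a gap of a factor $\log n$.

\section{The Model}

Let $M=\{m_1,\ldots,m_n\}$ be the men, $W=\{w_1,\ldots,w_n\}$ the women, and $N=M\cup W$, where
$n\ge 2$. Except in Remark~\ref{rem:singles}, a \emph{matching} is a perfect one-to-one matching
between $M$ and $W$. We write $\A(z)$ for the partner of agent $z$ in matching $\A$, and
$[k]=\{1,\ldots,k\}$.

\begin{definition}[Matching Game]
A \emph{matching game} $G=(M,W,u)$ assigns a real utility $u(z,\A)$ to every agent $z$ and matching
$\A$. The game is \emph{additive} if there are numbers $\Pi(m,w|z)$ such that
$u(z,\A)=\sum_{(m,w)\in\A}\Pi(m,w|z)$. It is \emph{quadratic} if each $u(z,\cdot)$ is a polynomial of
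degree at most two in the indicator variables of the matches.
\end{definition}

For agents $z$ and $t$ on opposite sides, the \emph{worst-case value} of $t$ to $z$ is
\[
E^-_z(t)=\min\{u(z,\A') : \A'(z)=t\}.
\]

\begin{definition}[Pessimistic Pairwise Stable]\label{def:stable}
A pair $(m,w)$ \emph{blocks} a matching $\A$ if $E^-_m(w)>u(m,\A)$ and $E^-_w(m)>u(w,\A)$.
A matching is \emph{pessimistic pairwise stable}, or \emph{stable} for short, if no pair blocks it.
\end{definition}

This is the notion of Sasaki and Toda~\cite{ST96}. In~\cite{BMRLJ12} it is called
\emph{restricted} pessimistic pairwise stability, because the deviators do not expect anyone to
stay unmatched. As in the proof of Theorem 18 there, both deviators must strictly
gain.\footnote{If one of them may be indifferent, existence fails even without externalities: take
$n=2$, let both men prefer $w_1$, and let $w_1$ be indifferent.}

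We use the theorem of Gale and Shapley~\cite{GS62} in the following form. Given for each agent a
strict ranking of the opposite side, one can compute in $O(n^2)$ time a matching in which no man and
woman both rank each other above their partners.

\begin{definition}[Utility Query]
A \emph{query} is a pair $(z,\A)$, and its answer is $u(z,\A)$. An algorithm \emph{examines} $\A$ if
it makes at least one query of the form $(z,\A)$.
\end{definition}

Queries may be adaptive and are counted in the worst case. A randomized algorithm must be correct
with probability at least $2/3$ on every game. Our query lower bounds place no limit on running time.

For an additive game it is enough to examine $n^2$ matchings, and so to make $2n^3$ queries.
Indeed, $u(z,\cdot)$ is linear in the incidence vector of the matching. It is therefore determined by
its values on a maximal set of matchings with linearly independent incidence vectors.

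In general games a single matching can change a worst-case value, as the next example shows.

\begin{example}\label{eg:needle}
In the game $G_0$, man $m_1$ receives $2$ when matched to $w_1$, $1$ when matched to $w_2$, and $0$
otherwise. Each of $w_1,w_2$ receives $1$ when matched to $m_1$ and $0$ otherwise. All other agents
always receive $0$. For a matching $\B$ containing $(m_1,w_1)$, the game $G_\B$ is the same except
that $u(m_1,\B)=0$. Then $E^-_{m_1}(w_1)$ equals $2$ in $G_0$ and $0$ in $G_\B$. Nevertheless, every
matching other than $\B$ that contains $(m_1,w_1)$ is stable in both games.
\end{example}

\section{Finding a Stable Matching}

In this section we give an algorithm for arbitrary games, construct a family of hard games, and
prove that the algorithm is nearly optimal on this family.

\subsection{Upper Bound}

Algorithm~\ref{alg:main} estimates $E^-_z(t)$ by the lowest utility that $z$ has received with $t$ so
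far, and repeatedly runs Gale--Shapley on the estimates. The estimates need not become correct, and the
last matching need not be stable. Instead, the algorithm looks back and tests all of its matchings
against the final estimates.

\begin{algorithm}[htbp]
\caption{Stability in Hindsight}\label{alg:main}
\DontPrintSemicolon
$\Eh_z(t)\gets+\infty$ for all $z,t$ on opposite sides\;
$\tau\gets n^2(n-1)+1$\;
\For{$r=1,\ldots,\tau$}{
  each $z\in N$ ranks the opposite side by decreasing $\Eh_z$, with ties broken by index\;
  $\A_r\gets$ the Gale--Shapley matching for these rankings\;
  \ForEach{$z\in N$}{
    $\Eh_z(\A_r(z))\gets\min\{\Eh_z(\A_r(z)),\,u(z,\A_r)\}$\;
  }
}
\textbf{return} an $\A_r$ for which no pair $(m,w)$ has both $\Eh_m(w)>u(m,\A_r)$ and
$\Eh_w(m)>u(w,\A_r)$\;
\end{algorithm}

\begin{theorem}\label{thm:upper}
In every matching game, Algorithm~\ref{alg:main} returns a stable matching. It examines at most $n^3$
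matchings, makes at most $2n^4$ queries, and performs $O(n^5)$ other operations.
\end{theorem}
\begin{proof}
Let $\Eh^r$ denote the estimates at the start of round $r$, and $\Eh^{\tau+1}$ the final estimates.
The rankings induced by $\Eh^{\tau+1}$ are the \emph{final} rankings. Estimates never increase, and
they never fall below $E^-$. Hence any matching that passes the test in the last line is stable.
We show that some matching passes.

Suppose that $\A_r$ fails the test because of the pair $(m,w)$. Then $(m,w)\notin\A_r$, since
$\Eh^{\tau+1}_m(\A_r(m))\le u(m,\A_r)$. By the Gale--Shapley theorem, in round $r$ one member $z$ of
the pair ranks $s=\A_r(z)$ above the other member $t$. On the other hand, for every $r'$ with
$r<r'\le\tau+1$,
\[
\Eh^{r'}_z(s)\;\le\;u(z,\A_r)\;<\;\Eh^{\tau+1}_z(t)\;\le\;\Eh^{r'}_z(t).
\]
Thus $r$ is the \emph{last} round in which $z$ orders $\{s,t\}$ differently from the final ranking.
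Charge round $r$ to $(z,\{s,t\})$. No such object is charged twice, and there are
$2n\binom n2=\tau-1$ of them. So at least one of the $\tau$ matchings passes.

Each round makes $2n$ queries and moves at most one entry in each ranking, so it takes $O(n^2)$
operations. The final test takes $O(n^2)$ operations per matching.
\end{proof}

\begin{corollary}\label{cor:poly}
A stable matching can be computed in polynomial time under every representation in which $u(z,\A)$
can be evaluated in polynomial time. In particular, this holds for quadratic games with rational
coefficients.
\end{corollary}

\subsection{A Family of Hard Games}\label{sec:construction}

We begin with the idea. The women agree on a ranking of the men. Some women are \emph{safe}, in that a
man's utility with them is fixed. The others are \emph{risky}, and a man matched to one of them is
occasionally penalized. Every matching has a level, which reflects how poor the safe women left to the
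men are. To destabilize a matching of level $j$, a penalty of $2j$ is enough. For each level $j$ there
are $O(\log n)$ hidden pairs that never incur a penalty this large, and these pairs block almost all
matchings of higher levels. An algorithm must therefore search for them among $\Theta(n^2)$ candidates.
A penalty excludes only one candidate, and it takes $\Omega(n)$ queries to find a penalized man.
Finally, a small penalty is no evidence about larger ones, so the search starts afresh at each of
$\Theta(n/\log n)$ levels.

\paragraph{Agents and utilities.}
Let $n$ be sufficiently large, and set
\[
q=\lfloor n/3\rfloor,\qquad c=\lceil 120\ln n\rceil,\qquad L=\lfloor q/(10c)\rfloor .
\]
The men $m_1,\ldots,m_q$ are \emph{active} and the other men are \emph{passive}. The women
$w_1,\ldots,w_q$ are \emph{safe}, and those in $T=\{w_{q+1},\ldots,w_n\}$ are \emph{risky}. Let
$U=[q]\times T$. The utilities are:
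\begin{itemize}
\item a woman matched to $m_i$ receives $-i$;
\item a passive man always receives $0$;
\item an active man $m_p$ matched to a safe woman $w_k$ receives $p+1-2k$;
\item an active man matched to a risky woman receives $0$, unless he is penalized as described below.
\end{itemize}

\paragraph{Levels.}
Fix a matching $\A$. Call an index $p\in[q]$ safe or risky according to the type of $\A(m_p)$. For
$p\in[q+1]$, let
\[
h_p=|\{p'<p: p'\text{ is safe}\}|-|\{p'<p: p'\text{ is risky}\}|.
\]
For $j\in[L]$, define
\begin{align*}
X_j(\A)&=\{p\in[q]: p\text{ is risky and }h_p\le 2j-1\},\\
Y_j(\A)&=\{p\in[q]: p\text{ is safe and }h_p\ge 2j-1\},\\
R_j(\A)&=Y_j(\A)\times\{t\in T:\A(t)\text{ is passive}\}\;\subseteq\;U.
\end{align*}
The \emph{level} $\ell(\A)$ is the least $j\in[L]$ with $|X_j(\A)|\ge q/5$. If there is no such $j$,
then $\ell(\A)=L+1$. All of these objects depend on $\A$ alone.

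\begin{lemma}\label{lem:walk}
If $1\le j<\ell(\A)$, then $|R_j(\A)|\ge|U|/10$.
\end{lemma}
\begin{proof}
The sequence $h_1=0,h_2,\ldots,h_{q+1}$ moves up by one at a safe index and down by one at a risky
index. Its distance from $2j-1$ increases by one at the indices in $X_j(\A)\cup Y_j(\A)$, and decreases
by one at all other indices. The distance starts at $2j-1$ and ends non-negative. Hence
$2(|X_j(\A)|+|Y_j(\A)|)-q\ge-(2j-1)$. Since $j\le L\le q/10$, we obtain
\[
|X_j(\A)|+|Y_j(\A)|\ge q/2-j\ge 2q/5 .
\]
As $j<\ell(\A)$, we have $|X_j(\A)|<q/5$, and so $|Y_j(\A)|\ge q/5$. In addition, at least
$|T|-q\ge|T|/2$ risky women have passive partners. Multiplying gives the claim.
\end{proof}

\paragraph{Penalties.}
The game depends on the following independent random choices. For each $j\in[L]$, the \emph{hidden set}
$S_j\subseteq U$ consists of the values of $c$ independent uniform samples from $U$. For each matching
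$\A$, we draw five independent uniform numbers $\theta_{\A,1},\ldots,\theta_{\A,5}\in(0,1]$.

A matching $\A$ \emph{clears} level $j\in[L]$ if $\ell(\A)>j$ and $R_j(\A)\cap S_j=\emptyset$. It is
\emph{open} if $\ell(\A)\le L$ and it clears every level $j<\ell(\A)$. Nobody is penalized in a
matching that is not open. If $\A$ is open and has level $\ell$, let
\[
C(\A)=\{p\in X_\ell(\A):(p,\A(m_p))\notin S_1\cup\cdots\cup S_{\ell-1}\}.
\]
Note that
\begin{equation}\label{eq:pool}
|C(\A)|\ge q/5-cL\ge q/10 .
\end{equation}
For $i\in[5]$, the $i$-th \emph{mark} of $\A$ is the $\lceil\theta_{\A,i}|C(\A)|\rceil$-th smallest
element of $C(\A)$. Given the hidden sets, the marks are thus independent and uniform on $C(\A)$.
Man $m_p$ is \emph{penalized} in $\A$ if $p$ is a mark of $\A$ and $(p,\A(m_p))\notin S_\ell$. In this
case $u(m_p,\A)=-2\ell$.

This completes the construction. All utilities are integers in $[-n,n]$. Call a matching \emph{lucky}
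if it is open and nobody is penalized in it.

\begin{lemma}\label{lem:stable}
For every outcome of the random choices, a stable matching is lucky or clears all the levels
$1,\ldots,L$.
\end{lemma}
\begin{proof}
Let $\A$ be stable. For $p\in[q]$, let $k_p=1+|\{p'<p:p'\text{ is safe}\}|\le q$. Then $h_p=2k_p-p-1$,
and so
\begin{equation}\label{eq:safe}
E^-_{m_p}(w_{k_p})=p+1-2k_p=-h_p .
\end{equation}

First, every safe $p$ has $\A(m_p)=w_{k_p}$. Otherwise, take the least safe $p$ for which this fails.
The safe women matched to $m_1,\ldots,m_{p-1}$ are exactly $w_1,\ldots,w_{k_p-1}$. Hence $m_p$ is
matched to a safe $w_k$ with $k>k_p$, and $w_{k_p}$ is matched to some $m_i$ with $i>p$. Then
$(m_p,w_{k_p})$ blocks $\A$, a contradiction. It follows that for every risky $p$, the woman $w_{k_p}$
is matched to some $m_i$ with $i>p$.

Second, $\A$ clears every level $j<\ell(\A)$. Otherwise, let $(p,t)\in R_j(\A)\cap S_j$, and consider
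any open matching $\A'$ containing $(m_p,t)$. If $\ell(\A')=j$, then $m_p$ is not penalized in $\A'$,
because $(p,t)\in S_j$. If $\ell(\A')>j$, he is not penalized either, because $p\notin C(\A')$. Thus
$E^-_{m_p}(t)\ge-2(j-1)$. Since $p\in Y_j(\A)$, the first step gives
\[
u(m_p,\A)=-h_p\le-(2j-1)<E^-_{m_p}(t).
\]
The partner of $t$ in $\A$ is passive, so $t$ strictly prefers $m_p$. Then $(m_p,t)$ blocks $\A$, a
contradiction.

If $\ell(\A)=L+1$, we are done. Otherwise $\A$ is open. Suppose that some $m_p$ is penalized in $\A$.
Then $p\in X_{\ell(\A)}(\A)$, and by~\eqref{eq:safe},
\[
u(m_p,\A)=-2\ell(\A)<-h_p=E^-_{m_p}(w_{k_p}).
\]
Since $p$ is risky, $w_{k_p}$ strictly prefers $m_p$ to her partner, and so $(m_p,w_{k_p})$ blocks
$\A$. Hence nobody is penalized, and $\A$ is lucky.
\end{proof}

\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
Every randomized algorithm for finding a stable matching makes $\Omega(n^4/\log n)$ queries and examines
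$\Omega(n^3/\log n)$ matchings in the worst case. This holds even if all utilities lie in
$\{0,1,\ldots,2n\}$, and the women have no externalities and share a known strict ranking of the men.
\end{theorem}

We first bound the probability of avoiding a hidden set after a limited search.

\begin{lemma}\label{lem:hidden}
Let $S$ consist of the values of $c$ independent uniform samples from $U$. Suppose that a deterministic
strategy adaptively asks whether $e\in S$ for at most $|U|/20$ elements $e$, and then either gives up or
outputs a set $R\subseteq U$ with $|R|\ge|U|/10$. The probability that it outputs a set disjoint from
$S$ is at most $(19/20)^c$.
\end{lemma}
\begin{proof}
Let $H=\lfloor|U|/20\rfloor$ and $\rho=1-H/|U|$. We may assume that the strategy never gives up, asks
about exactly $H$ distinct elements, and is told which of the $c$ samples equal each of them.
Given the answers so far, the samples not yet located are independent and uniform on the elements not
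yet asked about. So the $i$-th question locates each of them independently with probability
$1/(|U|-i+1)$, whichever element it concerns. The number $K$ of samples that are never located is
therefore binomial with parameters $c$ and $\rho$. The set $R$ contains at least $|U|/20$ of the
$\rho|U|$ elements that were not asked about. Hence
\[
\Pr[R\cap S=\emptyset]\le\mathbb{E}\Big[\Big(1-\frac1{20\rho}\Big)^{K}\Big]
=\Big(1-\rho+\rho\Big(1-\frac1{20\rho}\Big)\Big)^{c}=\Big(\frac{19}{20}\Big)^{c}.\qedhere
\]
\end{proof}

For the next three lemmas, fix a deterministic algorithm that makes at most $Q<n^4$ queries and never
repeats one. Run it on the random game of Section~\ref{sec:construction}. The algorithm \emph{names} a
matching each time it uses it in a query or as its output, so the sequence of named matchings has at
most $n^4$ terms. A query $(m_p,\A)$ is a \emph{hit} if $\A$ is open and $p$ is one of its marks. The
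level of the hit is $\ell(\A)$. Let $P$ be the total number of hits.

\begin{lemma}\label{lem:lucky}
The probability that the algorithm names a lucky matching is $O((\log n)^5/n)$.
\end{lemma}
\begin{proof}
Fix the hidden sets. The utilities in a matching then depend only on its own marks. So when an open
matching $\A$ is named for the first time, its marks are independent of all earlier answers. It is lucky
only if all five marks $p$ satisfy $(p,\A(m_p))\in S_{\ell(\A)}$, and at most $c$ indices do so.
By~\eqref{eq:pool} this has probability at most $(10c/q)^5$. A union bound gives
$n^4(10c/q)^5=O((\log n)^5/n)$.
\end{proof}

\begin{lemma}\label{lem:hits}
$\mathbb{E}[P]\le 200\,Q/q$.
\end{lemma}
\begin{proof}
Fix the hidden sets. After each query $(m_p,\A)$ with $\A$ open, reveal which marks of $\A$ equal $p$.
The revealed information determines all the answers. Given this information, each mark of $\A$ not yet
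located is uniform on the indices of $C(\A)$ not yet queried at $\A$.

Call a query about $\A$ \emph{early} if fewer than $q/20$ queries about $\A$ precede it. Since queries
are not repeated, a hit must locate a new mark. By~\eqref{eq:pool}, an early query is thus a hit with
conditional probability at most $5\cdot20/q$. So the expected number of early hits is at most $100Q/q$.
Every other hit concerns a matching that receives at least $q/20$ queries. There are at most $20Q/q$
such matchings, and each accounts for at most five hits.
\end{proof}

The next lemma shows that every level has to be paid for separately.

\begin{lemma}\label{lem:level}
For $j\in[L]$, let $F_j$ be the event that the algorithm names a matching that clears level $j$, having
previously made at most $|U|/20$ hits of level $j$. Then $\Pr[F_j]\le n^{-2}$.
\end{lemma}
\begin{proof}
Fix all the numbers $\theta_{\A,i}$ and all the hidden sets other than $S_j$. We define a
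\emph{simulated run} of the algorithm, which accesses $S_j$ only by asking whether an element belongs to
it. To answer a query $(z,\A)$, we only need to decide whether $z$ is penalized in $\A$.
\begin{itemize}
\item If $\ell(\A)<j$, the fixed data determine the answer.
\item If $\ell(\A)=j$, the fixed data determine whether $\A$ is open and, if so, its marks. Hence they
determine whether the query is a hit. If it is not, $z$ is not penalized. If it is a hit with $z=m_p$, we
ask whether $(p,\A(m_p))\in S_j$ and answer accordingly.
\item If $\ell(\A)>j$, we answer as though $z$ were not penalized.
\end{itemize}
The simulation halts when answering a query would bring the number of questions about $S_j$ above
$|U|/20$.

The answers in the first two cases are correct. The answer in the third case is correct whenever $\A$
does not clear level $j$, since $\A$ is then not open. So, unless the simulation has halted earlier, the
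real and simulated runs agree up to and including the first naming of a matching that clears level $j$.

For $k\in[n^4]$, consider the following strategy. Run the simulation until it names its $k$-th matching
$\A$, and output $R_j(\A)$. Give up if there is no $k$-th matching or if $\ell(\A)\le j$. By
Lemma~\ref{lem:walk}, this strategy satisfies the hypothesis of Lemma~\ref{lem:hidden}.

Suppose that $F_j$ occurs, and that the first matching of the real run that clears level $j$ is the
$k$-th one named. At most $|U|/20$ hits of level $j$ precede it, so the simulation names it as well.
Then the $k$-th strategy outputs a set disjoint from $S_j$. By Lemma~\ref{lem:hidden} and a union bound
over $k$,
\[
\Pr[F_j]\le n^4(19/20)^c\le n^4e^{-c/20}\le n^{-2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Adding $n$ to all utilities does not affect stability, and gives the games of
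Section~\ref{sec:construction} the form stated in the theorem. By averaging over the random bits of the
algorithm~\cite{Yao77}, it is enough to consider a deterministic algorithm that succeeds on the random
game with probability at least $2/3$. We may assume that it never repeats a query.

Suppose that it makes at most $Q<n^4$ queries. If its output is stable and not lucky, then by
Lemma~\ref{lem:stable} the output clears every level. If in addition no $F_j$ occurs, then the algorithm
has made more than $|U|/20$ hits of each of the $L$ levels. Lemmas~\ref{lem:lucky}
and~\ref{lem:level}, together with $L\le n$, therefore give, for large $n$,
\begin{equation}\label{eq:many}
\Pr\big[P>L|U|/20\big]\;\ge\;\frac23-O\Big(\frac{(\log n)^5}{n}\Big)-\frac1n\;\ge\;\frac12 .
\end{equation}
Recall that $q=\Theta(n)$, $|U|=\Theta(n^2)$, and $L=\Theta(n/\log n)$.

For the number of queries, there is nothing to prove if $Q\ge n^4$. Otherwise, \eqref{eq:many} and
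Lemma~\ref{lem:hits} yield $L|U|/40\le\mathbb{E}[P]\le200Q/q$. Hence
$Q\ge qL|U|/8000=\Omega(n^4/\log n)$.

For the number of matchings, suppose that the algorithm always examines at most $L|U|/100$ of them. Then
it makes at most $2nL|U|/100<n^4$ queries, so~\eqref{eq:many} applies. But each matching accounts for at
most five hits, so $P\le L|U|/20$ always, a contradiction. Thus the algorithm examines more than
$L|U|/100=\Omega(n^3/\log n)$ matchings in the worst case.
\end{proof}

\begin{remark}\label{rem:singles}
The asymptotic bounds of Theorems~\ref{thm:upper} and~\ref{thm:lower} remain valid when agents may stay
single. In this variant the worst-case values range over all partial matchings, and an agent also blocks
alone if the worst-case value of being single exceeds the current utility. (We do not allow two agents
to block by becoming single together, a further deviation considered in~\cite{BMRLJ12}.) For the upper
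bound, treat being single as one more option with its own estimate, and run Gale--Shapley with each
list cut off at that option. The same charging argument applies with $\tau=2n\binom{n+1}{2}+1$. For the
lower bound, impose no penalties in imperfect matchings, and give single agents a fixed utility below
all the others. Every imperfect matching is then blocked by a single man and a single woman, and the
set of stable matchings is unchanged.
\end{remark}

\section{Checking a Given Matching}

In additive games the values $E^-$ can be computed in polynomial time~\cite[Algorithm 1]{BMRLJ12}, and
so membership in the stable set is in P. Unlike the search result, this does not extend to general
games. Neither does the stronger guarantee provided by the algorithm of~\cite{BMRLJ12}, whose output is
\emph{$E^-$-stable}: no pair $(m,w)$ has both $E^-_m(w)>E^-_m(\A(m))$ and $E^-_w(m)>E^-_w(\A(w))$.

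\begin{theorem}\label{thm:check}
Every randomized algorithm that checks whether a given matching is stable makes at least $(n-1)!/3$
queries. The same holds for finding an $E^-$-stable matching.
\end{theorem}
\begin{proof}
Consider the games of Example~\ref{eg:needle}. A fixed matching containing $(m_1,w_2)$ is blocked by
$(m_1,w_1)$ in $G_0$. It is stable in every $G_\B$, since there no man has a worst-case value above his
utility. Also, every $E^-$-stable matching of $G_0$ contains $(m_1,w_1)$, while every $E^-$-stable
matching of $G_\B$ contains $(m_1,w_2)$. So an algorithm for either task distinguishes $G_0$ from each
$G_\B$. Its runs on the two games, with the same random bits, must differ with probability at least
$1/3$. They differ only if the run on $G_0$ queries $(m_1,\B)$. Summing over the $(n-1)!$ choices of
$\B$ gives the bound.
\end{proof}

\begin{theorem}\label{thm:quadratic}
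Checking whether a given matching is stable is NP-complete for quadratic games, even when all
coefficients are non-negative integers.
\end{theorem}
\begin{proof}
A certificate of stability lists, for each pair $(m,w)$, a matching containing $(m,w)$ in which $m$ or
$w$ is no better off. So the problem is in NP.

We reduce from \textit{Hamiltonian Path}~\cite{GJ79}. Let $\Gamma$ be a graph on the vertex set
$\{w_2,\ldots,w_n\}$. Let $D(\A)$ be the number of indices $i\in\{2,\ldots,n-1\}$ for which
$\{\A(m_i),\A(m_{i+1})\}$ is not an edge of $\Gamma$. Then $D$ is a sum of products of two indicator
variables. Let $x(\A)$ be the indicator of $(m_1,w_1)\in\A$, and fix a matching $\A_0$ with
$x(\A_0)=0$. Define
\[
u(m_1,\A)=D(\A)+D(\A_0)\,x(\A),\qquad u(w_1,\A)=x(\A),
\]
and let all other agents always receive $0$. Only $(m_1,w_1)$ can block $\A_0$, and $w_1$ gains by doing
so. Moreover,
\[
E^-_{m_1}(w_1)-u(m_1,\A_0)=\min\{D(\A):x(\A)=1\}.
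\]
The right-hand side is zero if $\Gamma$ has a Hamiltonian path, and positive otherwise. Thus $\A_0$ is
stable if and only if $\Gamma$ has a Hamiltonian path.
\end{proof}

Table~\ref{tab:summary} compares the three classes of games.

\begin{table}[htbp]
\caption{Pessimistic Pairwise Stability in One-to-One Matchings}\label{tab:summary}
\centering
\small
\begin{tabular}{||c||c|c|c||}
\hline\hline
 & \textit{Additive}~\cite{BMRLJ12} & \textit{Quadratic} & \textit{Arbitrary (queries)}\\ \hline
\textit{Finding} & polynomial & polynomial & $O(n^4)$ and $\Omega(n^4/\log n)$\\ \hline
\textit{Membership} & P & NP-complete & $\Omega((n-1)!)$\\
\hline\hline
\end{tabular}
\end{table}

\section{Related Work}

Sasaki and Toda~\cite{ST96} introduced the stability notion studied here and proved existence.
Hafalir~\cite{Haf08} and Nicol\`{o}, Salmaso, and Saulle~\cite{NSS26} obtain existence with
expectations that are derived from the preferences, and Pycia and Yenmez~\cite{PY23} obtain it under a
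substitutability condition. These works concern existence and structure rather than query complexity.
The closest computational work is that of Br\^{a}nzei \emph{et al.}~\cite{BMRLJ12,BMRLJ13}.

Without externalities, Ng and Hirschberg~\cite{NH90} proved a quadratic lower bound for deterministic
algorithms that query preference lists. Segal~\cite{Seg07} and Gonczarowski
\emph{et al.}~\cite{GNOR19} proved quadratic communication lower bounds, the latter for randomized
protocols. Bounds on communication between the agents cannot give Theorem~\ref{thm:lower}, since the
agents can announce their rankings under $E^-$ with $O(n^2\log n)$ bits.

Two ingredients of Algorithm~\ref{alg:main} have precedents. Liu, Mania, and Jordan~\cite{LMJ20} run
Gale--Shapley repeatedly on optimistic estimates, in a stochastic bandit model without externalities.
Bei, Chen, and Zhang~\cite{BCZ13} and Emamjomeh-Zadeh, Gonczarowski, and Kempe~\cite{EGK20} run it on
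tentative rankings, with an oracle that either confirms stability or returns a blocking pair. The
introduction of~\cite{EGK20} bounds the number of trials by $O(n^3)$ by counting pairwise comparisons,
and our charging argument counts the same objects. In their model, however, each trial reveals a true
comparison. Here the estimated rankings may stay wrong throughout, and by Theorem~\ref{thm:check} their
oracle cannot be simulated efficiently. Both papers reduce the number of trials to $O(n^2\log n)$.
Theorem~\ref{thm:lower} shows that no such improvement is possible in our setting.

\section{Discussion}

We showed that the polynomial algorithm for restricted pessimistic pairwise stability extends from
additive to arbitrary externalities, and we determined the query complexity of the general problem up to
a logarithmic factor. For this solution concept, additivity saves a polynomial factor in the number of
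queries needed to find a stable matching, and an exponential factor in the number needed to check a
given one.

Several questions remain. The first is the logarithmic gap. In our construction it arises because each
level uses $\Theta(\log n)$ hidden pairs, while there is room for only $O(n)$ in total. The second is
the query complexity of additive games, to which our lower bound does not apply. We do not know whether
$o(n^3)$ queries suffice there. Finally, it would be interesting to know whether stable matchings can
be found with polynomially many queries under the less extreme expectations of~\cite{Haf08,NSS26}.

\begin{thebibliography}{99}
\small

\bibitem{BCZ13} X.~Bei, N.~Chen, and S.~Zhang. On the complexity of trial and error.
In \emph{STOC}, 2013. arXiv:1205.1183.

\bibitem{BMRLJ12} S.~Br\^{a}nzei, T.~P. Michalak, T.~Rahwan, K.~Larson, and N.~R. Jennings.
Matching games with additive externalities. arXiv:1207.3682, 2012.

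\bibitem{BMRLJ13} S.~Br\^{a}nzei, T.~P. Michalak, T.~Rahwan, K.~Larson, and N.~R. Jennings.
Matchings with externalities and attitudes. In \emph{AAMAS}, pages 295--302, 2013.

\bibitem{EGK20} E.~Emamjomeh-Zadeh, Y.~A. Gonczarowski, and D.~Kempe. The complexity of interactively
learning a stable matching by trial and error. In \emph{EC}, 2020. arXiv:2002.07363.

\bibitem{GS62} D.~Gale and L.~S. Shapley. College admissions and the stability of marriage.
\emph{American Mathematical Monthly}, 69(1):9--15, 1962.

\bibitem{GJ79} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. W.~H. Freeman, 1979.

\bibitem{GNOR19} Y.~A. Gonczarowski, N.~Nisan, R.~Ostrovsky, and W.~Rosenbaum. A stable marriage
requires communication. \emph{Games and Economic Behavior}, 118:626--647, 2019.

\bibitem{Haf08} I.~E. Hafalir. Stability of marriage with externalities.
\emph{International Journal of Game Theory}, 37:353--369, 2008.

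\bibitem{LMJ20} L.~T. Liu, H.~Mania, and M.~I. Jordan. Competing bandits in matching markets.
In \emph{AISTATS}, 2020.

\bibitem{NH90} C.~Ng and D.~S. Hirschberg. Lower bounds for the stable marriage problem and its
variants. \emph{SIAM Journal on Computing}, 19(1):71--77, 1990.

\bibitem{NSS26} A.~Nicol\`{o}, P.~Salmaso, and R.~D. Saulle. Rationalizable behavior in matching with
externalities. arXiv:2606.28028, 2026.

\bibitem{PY23} M.~Pycia and M.~B. Yenmez. Matching with externalities.
\emph{Review of Economic Studies}, 90(2):948--974, 2023.

\bibitem{ST96} H.~Sasaki and M.~Toda. Two-sided matching problems with externalities.
\emph{Journal of Economic Theory}, 70(1):93--108, 1996.

\bibitem{Seg07} I.~Segal. The communication requirements of social choice rules and supporting budget
sets. \emph{Journal of Economic Theory}, 136(1):341--378, 2007.

\bibitem{Yao77} A.~C. Yao. Probabilistic computations: toward a unified measure of complexity.
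In \emph{FOCS}, pages 222--227, 1977.

\end{thebibliography}

\end{document}
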